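# Pseudobonvex functions and second-order symmetric weak duality over all translated cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the $C^2$ kernels on $R^n\times R^m$ whose Mond–Weir type second-order symmetric dual programs satisfy weak duality for all convex cones and all positions of their vertices. The main step is a classification of the $C^2$ pseudobonvex functions on $R^n$. Each is a convex quadratic, a function of one linear form, or a function of one positive semidefinite quadratic form about a centre, and the admissible profiles are described exactly. For $n\geqslant 3$ and a positive definite Hessian, the level surfaces must be concentric homothetic ellipsoids even locally. This is forced as soon as weak duality survives small motions of a single pair of cones near a solution with nonzero partial gradients, at which the kernel is strongly convex–concave. An analytic example shows that the local result fails for $n=2$.

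*MSC:* 26A51; 90C30; 49N15; 53A15

*Keywords:* Second-order symmetric duality; Pseudobonvexity; Cones; Ellipsoids; Affine normal flow

## 1. Introduction

Symmetric duality associates a primal and a dual program with one kernel $k(x,y)$. The first-order theory is due to Dantzig et al. [5], and Bazaraa and Goode [2] extended it to cones. There a convex–concave kernel gives weak duality whichever cones are chosen.

Second-order duals originate with Mangasarian [10]. The hypotheses adapted to them are second-order convexity [11], also called bonvexity, and the weaker pseudobonvexity [3]. Gulati et al. [7] proved second-order symmetric duality over arbitrary cones, using $\eta$-bonvexity for the Wolfe type pair and $\eta$-pseudobonvexity for the Mond–Weir type pair. Later work, such as [6], uses further variants of these hypotheses. The closest work to ours is that of Zălinescu [14], who gave intrinsic characterizations of many such notions. To our knowledge, the pseudobonvex functions themselves have not been determined.

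In this paper we ask which kernels allow the cones in [7] to be truly arbitrary. For the Wolfe type pair, a short argument leaves only kernels that are quadratic in each variable. The Mond–Weir type pair leads to a problem in affine geometry, and we prove the following for $C^2$ functions.

- The pseudobonvex functions on $R^n$ form three explicit families (Theorem 3.1). Weak duality holds over all translated cones exactly when all $k(\cdot,y)$ and $-k(x,\cdot)$ belong to these families (Theorem 4.1). No choice of $\eta$ enlarges this class.
- On any open convex subset of $R^n$, $n\geqslant3$, the level surfaces of a pseudobonvex function with positive definite Hessian are made of pieces of concentric homothetic ellipsoids (Theorem 3.2). This fails for $n=2$ (Example 5.2).
- Near a solution with nonzero partial gradients, at which the kernel is strongly convex–concave, weak duality is stable under small motions of the cones exactly when the kernel is locally pseudobonvex–pseudoboncave (Theorem 4.2). Thus the local rigidity applies there.

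The proofs rest on a conservation law along level curves (Lemma 2.3). In the plane it says that these curves move by the affine normal flow, whose compact convex ancient solutions were classified by Chen [4] and Ivaki [8]. In higher dimensions it leads to the Maschke–Pick–Berwald theorem [12]. Since our functions are only $C^2$, we prove the required versions of both results.

## 2. Notations and preliminaries

Throughout, $S\subseteq R^n$ is open and convex, $f\in C^2(S)$ and $H=\nabla^2f$. A *quadratic* is a polynomial of degree at most two. A *section* of $f$ is a function $h(s)=f(x+se)$, $e\neq0$, on the interval where it is defined. We write $\partial_e$ for the derivative along $e$.

**Definition 2.1** (*cf. [3,7]*). The function $f$ is *pseudobonvex* on $S$ if, for all $x,u\in S$ and $r\in R^n$,

$$(x-u)^{\mathrm T}[\nabla f(u)+H(u)r]\geqslant0\ \Longrightarrow\ f(x)\geqslant f(u)-\tfrac12r^{\mathrm T}H(u)r.\tag{2.1}$$

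The first lemma removes the parameter $r$. It is a reformulation of the kind studied in [14], and we claim no novelty for it.

**Lemma 2.1.** *The function $f$ is pseudobonvex if and only if it is convex and every section $h$ satisfies*

$$2\,(h(s)-h(t))\,h''(s)\leqslant h'(s)^2\quad\text{for all }s,t.\tag{2.2}$$

**Proof.** Assume (2.1). Taking $x=u$ shows that $H$ is positive semidefinite. Inequality (2.2) is trivial if $h''(s)=0$. Otherwise apply (2.1) to the points $u,x$ with parameters $s,t$ and to $r=-(h'(s)/h''(s))e$.

Conversely, assume the premise of (2.1), and put $e=x-u$ and $h(s)=f(u+se)$. If $h'(0)\geqslant0$, convexity gives the conclusion. Otherwise $e^{\mathrm T}H(u)r\geqslant-h'(0)>0$, so the Cauchy–Schwarz inequality gives $0<h'(0)^2\leqslant h''(0)\,r^{\mathrm T}H(u)r$. Now (2.2) yields $h(0)-h(1)\leqslant\frac12r^{\mathrm T}H(u)r$. □

In particular, pseudobonvexity is preserved by affine substitutions and by restriction to affine subspaces.

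**Remark 2.1.** A convex $C^3$ function $h$ with $h'(0)=0$ and $sh'''(s)\leqslant0$ satisfies (2.2). Indeed, $h'^2-2(h-h(0))h''$ vanishes at $0$ and has derivative $-2(h-h(0))h'''$, so it is nonnegative.

**Lemma 2.2.** *Let $h$ be pseudobonvex on an open interval $I$.*

(i) *If $h'(s_0)=0$, then $h''(s)\leqslant h''(s_0)$ for all $s\in I$.*

(ii) *If $I=R$ and $h$ is not affine, then $h$ has a unique minimizer, $h''>0$ there, and $h(s)\to\infty$ as $|s|\to\infty$.*

**Proof.** (i) We may assume $s_0=0$, $h(0)=0$ and $s>0$. If $h(s)=0$, then $h$ vanishes on $[0,s]$ and $h''(s)=0$. Otherwise let $s_1$ be the last zero of $h$ in $[0,s]$. By (2.2), $2hh''\leqslant h'^2$. Hence the increasing function $\sqrt h$ is concave on $[s_1,s]$. Its right derivative at $s_1$ is $\sqrt{h''(s_1)/2}$, and so

$$h''(s)\leqslant\frac{h'(s)^2}{2h(s)}=2\big[(\sqrt h\,)'(s)\big]^2\leqslant h''(s_1).$$

Either $s_1=0$ or $h''(s_1)=0$, which proves (i).

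(ii) Applying (2.2) at a point where $h''>0$ shows that $h$ is bounded below. If the infimum were not attained, $\sqrt{h-\inf h}$ would be positive and concave on $R$, hence constant. So a minimizer exists, and $h''>0$ there by (i). The remaining assertions follow from convexity. □

For $f\in C^3$, Lemma 2.2(i) implies that $\partial_e^3f=0$ whenever $\partial_ef=0$. The next lemma expresses this without third derivatives.

**Lemma 2.3.** (*Conservation law*). *Let $f$ be pseudobonvex on $S\subseteq R^2$. Let $J$ be the rotation through $\pi/2$, and put*

$$X=J\nabla f,\qquad W=X^{\mathrm T}HX.$$

*Then $W$ is constant along every trajectory of $X$.*

**Proof.** Fix a nonnegative $\psi\in C_c^1(S)$ and put $B=\psi XX^{\mathrm T}$. Let $\tilde X$ be a compactly supported $C^1$ field equal to $X$ near the support of $\psi$. For small $|s|$, the map $T_s(x)=x+s\tilde X(x)$ is a $C^1$ diffeomorphism of $R^2$. Since $X^{\mathrm T}\nabla f=0$, Lemma 2.2(i) shows that

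$$I(s)=\int\operatorname{tr}\big(H(T_sx)B(x)\big)\,dx$$

has a maximum at $s=0$.

The Jacobian matrix of $X$ is $JH$, which has trace zero. Therefore $\det DT_s=1+O(s^2)$ on the support of $\psi$. Also $B\circ T_s^{-1}=B-s\,\partial_XB+o(s)$ uniformly. A change of variables gives

$$I(s)=I(0)-s\int\operatorname{tr}(H\,\partial_XB)\,dx+o(s).$$

The integrand equals $W\partial_X\psi+2\psi\,(HX)^{\mathrm T}J(HX)=W\partial_X\psi$. Hence

$$\int W\,\partial_X\psi\,dx=0.\tag{2.3}$$

The local flow $\Phi_t$ of $X$ is $C^1$ and preserves area. Applying (2.3) to $\psi\circ\Phi_t$ shows that

$$\int W\,(\psi\circ\Phi_t)\,dx=\int(W\circ\Phi_{-t})\,\psi\,dx$$

is independent of $t$ for small $|t|$. As $\psi$ is arbitrary and $W$ is continuous, the lemma follows. □

## 3. The structure of pseudobonvex functions

### 3.1. Functions on the whole space

**Lemma 3.1.** *Let $f$ be pseudobonvex on $R^2$, with no affine section and with $\min f=f(0)=0$. Then $H(0)$ is positive definite and $f$ is a function of $x^{\mathrm T}H(0)x$.*

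The strategy of Steps 2 and 3 below is that of Ivaki [8]. It uses the monotonicity of the area product under the affine normal flow [1].

**Proof.** *Step 1: the level curves.* By Lemma 2.2(ii), the origin is the only critical point, $H(0)$ is positive definite, and $W>0$ away from the origin. The closed convex sets $\Omega_t=\{f\leqslant t\}$, $t>0$, contain no rays and so are compact. Each $\partial\Omega_t$ is one trajectory of $X$. By Lemma 2.3, $W=w(t)$ on it, where $w$ is positive and continuous. Its curvature is $w(t)/|\nabla f|^3>0$.

Let $z(\theta,t)$ be the point of $\partial\Omega_t$ with outer normal $\nu=(\cos\theta,\sin\theta)$. By the inverse function theorem, $z$ is $C^1$. Let $\sigma=\nu^{\mathrm T}z>0$ be the support function and $\rho$ the radius of curvature. Then

$$\sigma_{\theta\theta}+\sigma=\rho,\qquad\sigma_t=\frac1{|\nabla f|}=(w\rho)^{-1/3}.\tag{3.1}$$

Up to a change of time, this is the affine normal flow run backwards.

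*Step 2: a monotone quantity.* The areas of $\Omega_t$ and of its polar body are

$$V=\tfrac12\int\sigma\rho\,d\theta,\qquad V^\circ=\tfrac12\int\sigma^{-2}\,d\theta.$$

The coarea formula gives $V'=\int\sigma_t\rho\,d\theta>0$. Let $E$ denote the mean with respect to the probability measure $\sigma\rho\,d\theta/(2V)$, and put $Z=\sigma^{-1}\rho^{-1/3}$. Then $\sigma_t/\sigma=w^{-1/3}Z$ and $E[Z^3]=V^\circ/V$. Therefore

$$(\log V)'=2w^{-1/3}E[Z],\qquad(\log V^\circ)'=-2w^{-1/3}\frac{E[Z^4]}{E[Z^3]}.$$

With $Y=Z/E[Z^3]^{1/3}$, we obtain

$$(\log VV^\circ)'=-\Delta\,(\log V)',\qquad\Delta=\frac{E[Y^4]}{E[Y]}-1.\tag{3.2}$$

Since $E[Y^3]=1$, Hölder's inequality gives $E[Y]\leqslant1$, $E[Y^2]\leqslant1$ and $E[Y^4]\geqslant1$. Hence

$$\Delta\geqslant0,\qquad E[Y^4]\leqslant1+\Delta,\qquad E[(Y-1)^2]\leqslant2-2E[Y]\leqslant2\Delta.\tag{3.3}$$

Thus $VV^\circ$ is nonincreasing. As $t\to0$, the sets $\Omega_t/\sqrt{2t}$ converge to the ellipse $\{x^{\mathrm T}H(0)x\leqslant1\}$, so $VV^\circ\to\pi^2$. Consequently $VV^\circ\leqslant\pi^2$ for all $t$.

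*Step 3: the limit at infinity.* An invertible linear substitution in $f$ preserves our hypotheses and the product $VV^\circ$. By (3.2), it also preserves $\Delta$. For any given $t$, John's theorem [9] provides a substitution after which $\Omega_t$ contains a unit disc and lies in a disc of radius $2$. In this position

$$\pi\leqslant V\leqslant4\pi,\qquad\sigma\leqslant4,\qquad\pi/16\leqslant V^\circ\leqslant\pi.$$

The polar body contains the disc of radius $1/4$ about the origin and has area at most $\pi$. Its points therefore have norm at most $4\pi$, that is, $\sigma\geqslant1/(4\pi)$.

In particular, $VV^\circ\geqslant\pi^2/16$ for all $t$. Since $V\to\infty$ in the original coordinates, (3.2) gives a sequence $t_j\to\infty$ with $\Delta(t_j)\to0$. Put each $\Omega_{t_j}$ in the above position. The support functions are then uniformly Lipschitz. Along a subsequence, they converge uniformly to some $\sigma_\infty>0$, and $V/V^\circ\to c>0$.

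Write $Y^3-1=(Y-1)(Y^2+Y+1)$. By (3.3) and the Cauchy–Schwarz inequality,

$$\frac1{2V}\int\Big|\frac V{V^\circ}\,\sigma^{-3}-\rho\Big|\,\sigma\,d\theta=E\big[|Y^3-1|\big]\longrightarrow0.$$

Hence $\sigma_\infty''+\sigma_\infty=c\,\sigma_\infty^{-3}$ in the sense of distributions, and so $\sigma_\infty$ is smooth. Differentiation gives $(\sigma_\infty^2)'''+4(\sigma_\infty^2)'=0$. Thus $\sigma_\infty^2$ is a positive quadratic form in $\nu$, and the limit body is an ellipse centred at the origin. It follows that $VV^\circ\to\pi^2$ along the subsequence.

By monotonicity, $VV^\circ\equiv\pi^2$. Then $\Delta\equiv0$, and (3.3) gives $Y\equiv1$. So $\sigma_t/\sigma$ is independent of $\theta$, and the sets $\Omega_t$ are dilates of one another. Letting $t\to0$ identifies their shape. □

**Theorem 3.1.** (*Classification*). *A function $f\in C^2(R^n)$ is pseudobonvex if and only if it has one of the following forms.*

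(a) *$f$ is a convex quadratic.*

(b) *$f(x)=h(d^{\mathrm T}x)$, where $d\in R^n$ and $h\in C^2(R)$ is convex, bounded below, and satisfies $2(h-\inf h)h''\leqslant h'^2$.*

(c) *$f(x)=\varphi((x-c)^{\mathrm T}A(x-c))$, where $c\in R^n$, $A$ is symmetric positive semidefinite of rank at least two, and $\varphi\in C[0,\infty)\cap C^2(0,\infty)$ satisfies, for $0\leqslant\beta<t$,*

$$\varphi'(t)\geqslant0,\qquad\varphi'(t)+2t\varphi''(t)\geqslant0,\tag{3.4}$$

$$\frac{\varphi(t)-\varphi(\beta)}{t-\beta}\,\big[\varphi'(t)+2(t-\beta)\varphi''(t)\big]\leqslant\varphi'(t)^2.\tag{3.5}$$

**Proof.** The functions in (a) and (b) are pseudobonvex by Lemma 2.1. Next let $f=\varphi((x-c)^{\mathrm T}A(x-c))$ with $A$ as in (c). After an affine change of parameter, every nonconstant section is $\varphi(\beta+s^2)$ for some $\beta\geqslant0$. Every $\beta\geqslant0$ occurs, since $A$ has rank at least two. These sections are all convex exactly when (3.4) holds, and then (2.2) is equivalent to (3.5). So such an $f$ is pseudobonvex if and only if (3.4) and (3.5) hold.

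Now let $f$ be any pseudobonvex function. Let $N$ consist of $0$ and the directions of its affine sections. By [13, Theorem 8.8], $N$ is a subspace, and there is a linear form $\ell$ on $N$ such that

$$f(x+e)=f(x)+\ell(e)\quad\text{for all }x\in R^n,\ e\in N.$$

Suppose that $\ell(e_0)=1$ for some $e_0\in N$. Then $He_0=0$, and $H$ is invariant under translation along $e_0$. For any $x$ and $e$, the vector $e-(\partial_ef(x))e_0$ is orthogonal to $\nabla f(x)$. Lemma 2.2(i), applied in this direction, gives

$$e^{\mathrm T}H(x+se)e\leqslant e^{\mathrm T}H(x)e\quad\text{for all }s.$$

Since $x$ is arbitrary, equality holds. Hence $f(e)=f(0)+e^{\mathrm T}\nabla f(0)+\frac12e^{\mathrm T}H(0)e$, which is (a).

Suppose finally that $\ell=0$. Then $f$ factors through the orthogonal projection onto $N^\perp$, and its restriction $f_0$ to $N^\perp$ has no affine section. If $\dim N^\perp\leqslant1$, Lemmas 2.1 and 2.2 give (b). Otherwise Lemma 2.2(ii) shows that $f_0$ has compact sublevel sets and a unique minimizer $c$, at which its Hessian is positive definite. Any two points of $N^\perp$ lie in a plane through $c$. By Lemma 3.1 applied in these planes, $f_0$ is a function of $(x-c)^{\mathrm T}H(c)(x-c)$. This gives (c). □

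### 3.2. Functions on a convex domain

Lemma 3.1 uses level sets of arbitrarily large size. With three or more variables, they are not needed.

**Theorem 3.2.** (*Local rigidity*). *Let $n\geqslant3$, and let $f\in C^2(S)$ be pseudobonvex with $H$ positive definite on $S$. Then there is one function*

$$Q(x)=(x-c)^{\mathrm T}A(x-c),$$

*with $c\in R^n$ and $A$ positive definite, such that near each noncritical point $f=\varphi(Q)$ for some $C^2$ function $\varphi$ with $\varphi'>0$ and $\varphi''\leqslant0$.*

Step 2 below is a coordinate form of the Maschke–Pick–Berwald theorem [12, Theorem II.4.5]; see [15, Theorem 3.6] for a $C^{2,1}$ version. Step 1 supplies the smoothness that it requires.

**Proof.** Near a noncritical point, choose coordinates $x=(z,x_n)$ with $\partial_nf<0$. In a suitable neighbourhood, the level surfaces are graphs

$$\Sigma_t=\{(z,g(z,t)):z\in U\},$$

where $U\subset R^{n-1}$ is a ball, $t$ ranges over an interval, and $g$ is $C^2$. In Steps 1 and 2 we fix $t$, put $\lambda(z)=-\partial_nf(z,g(z))>0$, and denote derivatives of $g$ and $\lambda$ by subscripts. The function $\lambda$ is $C^1$.

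*Step 1: smoothness.* For $e\in R^{n-1}\setminus\{0\}$, put $\hat e=(e,\partial_eg)$. Differentiating $f(z,g(z))=t$ twice gives $\hat e^{\mathrm T}H\hat e=\lambda\,\partial_e^2g$. Thus $\nabla^2g$ is positive definite.

Apply Lemma 2.3 to $(s,\tau)\mapsto f(z+se,\tau)$. On the level curve, $X=\lambda(1,\partial_eg)$ and $W=\lambda^3\partial_e^2g$. Therefore the matrix $\Gamma=\lambda^3\nabla^2g$ satisfies

$$(z-z')^{\mathrm T}\Gamma(z)(z-z')=(z-z')^{\mathrm T}\Gamma(z')(z-z')\quad\text{for all }z,z'\in U.\tag{3.6}$$

Given $z_0\in U$, choose finitely many $z'$ so that the matrices $(z_0-z')(z_0-z')^{\mathrm T}$ form a basis of the symmetric matrices. For $z$ near $z_0$, (3.6) is then a nonsingular linear system for $\Gamma(z)$ whose data are polynomial in $z$. Hence $\Gamma$ is smooth, and $g$ is $C^3$.

Let $(\Gamma^{ij})=\Gamma^{-1}$. Substituting $g_{ij}=\lambda^{-3}\Gamma_{ij}$ in $\partial_kg_{ij}=\partial_jg_{ik}$ and contracting gives

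$$3(n-2)\,\partial_k\log\lambda=\sum_{i,j}\Gamma^{ij}(\partial_k\Gamma_{ij}-\partial_j\Gamma_{ik}).$$

Since $n\geqslant3$, the function $\lambda$ is smooth, and hence so is $g$.

*Step 2: each level surface is a quadric.* By (3.6), $\partial_e(\lambda^3\partial_e^2g)=0$ for all $e$. Polarization gives

$$\lambda g_{ijk}+\lambda_ig_{jk}+\lambda_jg_{ik}+\lambda_kg_{ij}=0.\tag{3.7}$$

Differentiate with respect to $z_l$, and subtract the same identity with $k$ and $l$ interchanged. This leaves

$$\lambda_{il}g_{jk}+\lambda_{jl}g_{ik}=\lambda_{ik}g_{jl}+\lambda_{jk}g_{il}.$$

Contraction with the inverse of $(g_{jk})$ shows that $\lambda_{il}=\gamma g_{il}$ for a smooth function $\gamma$. Differentiating again gives $\gamma_kg_{il}=\gamma_lg_{ik}$, whence $(n-2)\gamma_k=0$. Thus $\gamma$ is constant and $\lambda=\gamma g+\ell$, with $\ell$ affine.

Now (3.7) says that all third derivatives of $q=\frac12\gamma g^2+\ell g$ vanish. So

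$$P_t(z,x_n)=q(z)-\ell(z)x_n-\tfrac12\gamma x_n^2$$

is a quadratic. It vanishes on $\Sigma_t$, and there $\partial_nP_t=-\lambda=\partial_nf$. Consequently

$$P_t=0\quad\text{and}\quad\nabla P_t=\nabla f\qquad\text{on }\Sigma_t.\tag{3.8}$$

We claim that a quadratic $P$ vanishing on a nonempty open piece of $\Sigma_t$ is a multiple of $P_t$. After subtracting a multiple of $P_t$, we may assume that $\nabla P(x_0)=0$ at a point $x_0$ of the piece. Then $P$ is a quadratic form in $x-x_0$, so it vanishes on the lines joining $x_0$ to the other points of the piece. By strict convexity, these lines are transversal to $\Sigma_t$ at those points. They therefore cover an open set, and $P=0$.

*Step 3: the quadrics belong to one family.* The affine map $\nabla P_t$ is determined by (3.8) at $n+1$ affinely independent points of $\Sigma_t$. Keeping their $z$-coordinates fixed as $t$ varies, we see that the coefficients of $P_t$ are $C^1$ in $t$.

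Differentiate $P_t(z,g(z,t))=0$ in $t$. Since $\partial_nf\cdot\partial_tg=1$, we get $\partial_tP_t+1=0$ on $\Sigma_t$. By the claim, $\partial_tP_t+1$ is a multiple of $P_t$. So $\partial_t\nabla P_t$ is a multiple of the nonzero affine map $\nabla P_t$. It follows that $\nabla P_t=\alpha(t)\nabla Q$ for a fixed quadratic $Q$ and a positive $C^1$ function $\alpha$. By (3.8), $\nabla f=\alpha(f)\nabla Q$. Hence $f=\varphi(Q)$, with $\varphi\in C^2$ and $\varphi'>0$.

At any point $x$ of the neighbourhood, choose $e\neq0$ with $\partial_ef(x)=0$. Then $Q(x+se)=Q(x)+\kappa s^2$, where $\kappa>0$ because $e^{\mathrm T}H(x)e>0$. The corresponding section satisfies

$$h''(s)=h''(0)+6\kappa^2\varphi''(Q(x))\,s^2+o(s^2).$$

Lemma 2.2(i) gives $\varphi''\leqslant0$. Therefore $\varphi'\nabla^2Q=H-\varphi''\nabla Q\nabla Q^{\mathrm T}$ is positive definite. We may thus normalize $Q$ to the stated form with $\operatorname{tr}A=1$.

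By the claim in Step 2, the normalized functions $Q$ of overlapping neighbourhoods coincide. The noncritical set is connected, since $f$ has at most one critical point. So one $Q$ serves throughout. □

## 4. Mond–Weir type second-order symmetric duality

Let $C_1\subseteq R^n$ and $C_2\subseteq R^m$ be closed convex cones with nonempty interiors, with polars $C_i^\star=\{z:x^{\mathrm T}z\leqslant0\text{ for all }x\in C_i\}$. We call $K_1=a+C_1$ and $K_2=b+C_2$ *translated cones*. For a $C^2$ kernel $k$, write

$$\zeta=\nabla_yk(x,y)+\nabla_{yy}k(x,y)p,\qquad\xi=\nabla_xk(u,v)+\nabla_{xx}k(u,v)r.$$

*Primal* (*MP*):

$$\begin{aligned}&\text{Minimize}&&L(x,y,p)=k(x,y)-\tfrac12p^{\mathrm T}\nabla_{yy}k(x,y)p\\&\text{subject to}&&\zeta\in C_2^\star,\quad(y-b)^{\mathrm T}\zeta\geqslant0,\quad x\in K_1.\end{aligned}$$

*Dual* (*MD*):

$$\begin{aligned}&\text{Maximize}&&M(u,v,r)=k(u,v)-\tfrac12r^{\mathrm T}\nabla_{xx}k(u,v)r\\&\text{subject to}&&-\xi\in C_1^\star,\quad(u-a)^{\mathrm T}\xi\leqslant0,\quad v\in K_2.\end{aligned}$$

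These are the programs of [7, Section 4] with the origin placed at $(a,b)$. Their constraints are equivalent, respectively, to

$$x\in K_1,\qquad(w-y)^{\mathrm T}\zeta\leqslant0\quad\text{for all }w\in K_2,\tag{4.1}$$

$$v\in K_2,\qquad(z-u)^{\mathrm T}\xi\geqslant0\quad\text{for all }z\in K_1.\tag{4.2}$$

*Weak duality* means that $L(x,y,p)\geqslant M(u,v,r)$ for all feasible points.

**Theorem 4.1.** (*Weak duality over all translated cones*). *For $k\in C^2(R^n\times R^m)$, the following are equivalent.*

(i) *Weak duality holds between (MP) and (MD) for every pair of translated cones.*

(ii) *For all $x$ and $y$, each of $k(\cdot,y)$ and $-k(x,\cdot)$ has one of the forms* (a)–(c) *of Theorem 3.1.*

**Proof.** By Theorem 3.1, (ii) says that these functions are pseudobonvex. Assume this, and argue as in [7]. For feasible points, (4.1) and (4.2) give $(v-y)^{\mathrm T}\zeta\leqslant0$ and $(x-u)^{\mathrm T}\xi\geqslant0$. Hence

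$$L(x,y,p)\geqslant k(x,v)\geqslant M(u,v,r).\tag{4.3}$$

Conversely, assume (i), and let $x,u,v,r$ satisfy $(x-u)^{\mathrm T}\xi\geqslant0$. Take

$$K_1=\{z:(z-u)^{\mathrm T}\xi\geqslant0\},\qquad K_2=\{w:(w-v)^{\mathrm T}\nabla_yk(x,v)\leqslant0\}.$$

Then $(x,v,0)$ is feasible for (MP) and $(u,v,r)$ is feasible for (MD). So $k(x,v)\geqslant M(u,v,r)$, and $k(\cdot,v)$ is pseudobonvex. The argument for $-k(x,\cdot)$ is symmetric. □

**Remark 4.1.** Suppose that for each pair of translated cones there are maps $\eta_1,\eta_2$, possibly depending on the pair, for which the hypotheses of [7, Theorem 4.1] hold at all feasible points. Then (i) holds, and therefore so does (ii). For a single fixed pair of cones, no such conclusion is claimed.

**Corollary 4.1.** *Let $k(x,y)=f(x)-g(y)+y^{\mathrm T}Bx$, where $f\in C^2(R^n)$, $g\in C^2(R^m)$ and $B\neq0$. Weak duality holds between (MP) and (MD) for all translated cones if and only if $f$ and $g$ are convex quadratics.*

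**Proof.** Sufficiency follows from Theorem 4.1. For necessity, let $Be\neq0$. Any given point of a line with direction $e$ is critical for the corresponding section of $k(\cdot,y)$, for a suitable $y$. By Lemma 2.2(i), $\partial_e^2f$ is constant on the line. Such directions are dense, so this holds for every line, and $f$ is quadratic. It is convex by Lemma 2.1. The same argument applies to $g$. □

**Remark 4.2.** The Wolfe type case is elementary. Its programs [7, Section 3] omit the two scalar constraints and have objectives $L-(y-b)^{\mathrm T}\zeta$ and $M-(u-a)^{\mathrm T}\xi$. Given $x,u,v,r$, take $a=x$, $C_1=\{z:z^{\mathrm T}\xi\geqslant0\}$, $b=v$, and $K_2$ as in the proof of Theorem 4.1. Weak duality gives the bonvexity inequality

$$k(x,v)\geqslant M(u,v,r)+(x-u)^{\mathrm T}\xi.$$

This implies pseudobonvexity and is preserved when a linear function of $x$ is added to $k$. By Lemma 2.2(i), $k(\cdot,v)$ is therefore a convex quadratic. Conversely, convex quadratics are bonvex, so [7, Theorem 3.1] applies to them. Thus Wolfe type weak duality holds for all translated cones exactly when all $k(\cdot,y)$ and $-k(x,\cdot)$ are convex quadratics.

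We next show that small motions of one pair of cones already force pseudobonvexity. Let $(\bar x,\bar y,0)$ be feasible for both (MP) and (MD), as in the conclusions of the strong and converse duality theorems of [7].

**Definition 4.1.** Weak duality is *stable* at $(\bar x,\bar y)$ if there is $\varepsilon>0$ with the following property. Whenever $K_1,K_2$ are replaced by their images under rigid motions within $\varepsilon$ of the identity, $L(x,y,p)\geqslant M(u,v,r)$ for all feasible points within $\varepsilon$ of $(\bar x,\bar y,0)$.

**Theorem 4.2.** (*Stable weak duality*). *Let $k$ be $C^2$ near $(\bar x,\bar y)$, and let $(\bar x,\bar y,0)$ be feasible for (MP) and (MD). Suppose that, at $(\bar x,\bar y)$,*

(i) *$\nabla_{xx}k$ is positive definite and $\nabla_{yy}k$ is negative definite,*

(ii) *$\bar\xi=\nabla_xk\neq0$ and $\bar\zeta=\nabla_yk\neq0$.*

*Then weak duality is stable at $(\bar x,\bar y)$ if and only if there are open balls $U_1,U_2$ about $\bar x,\bar y$ such that $k(\cdot,y)$ is pseudobonvex on $U_1$ for all $y\in U_2$, and $-k(x,\cdot)$ is pseudobonvex on $U_2$ for all $x\in U_1$.*

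*If $n\geqslant3$, stability therefore implies that, for every $y$ near $\bar y$, the function $k(\cdot,y)$ is near $\bar x$ an increasing concave function of a quadratic with positive definite Hessian. The corresponding statement holds for $-k(x,\cdot)$ if $m\geqslant3$.*

**Proof.** Sufficiency follows from (4.3). Assume stability. We choose a small $\delta>0$, and then sufficiently small balls $U_1,U_2$ on whose closures (i) and (ii) persist.

Let $v\in U_2$ and $u,x\in U_1$. Write $x=u+te$ with $|e|=1$, and put $h(s)=k(u+se,v)$. By Lemma 2.1, it suffices to prove

$$2(h(0)-h(t))h''(0)\leqslant h'(0)^2.\tag{4.4}$$

The left side is $O(\operatorname{diam}U_1)$. So (4.4) holds when $|h'(0)|\geqslant\delta$, provided $U_1$ is small enough.

Suppose that $|h'(0)|<\delta$, and put $r=-(h'(0)/h''(0))e$. Then $r=O(\delta)$ and $e^{\mathrm T}\xi=0$. The vector $\xi$ is close to $\bar\xi$, and $\zeta=\nabla_yk(x,v)$ is close to $\bar\zeta$. By (ii), there are rotations $R_1,R_2$ close to the identity that carry $\bar\xi,\bar\zeta$ to positive multiples of $\xi,\zeta$. Define

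$$T_1z=x+R_1(z-\bar x),\qquad T_2w=v+R_2(w-\bar y).$$

Then $x\in T_1K_1$ and $v\in T_2K_2$. For $z\in K_1$ and $w\in K_2$, feasibility of $(\bar x,\bar y,0)$ gives

$$(T_1z-u)^{\mathrm T}\xi=\frac{|\xi|}{|\bar\xi|}(z-\bar x)^{\mathrm T}\bar\xi\geqslant0,\qquad(T_2w-v)^{\mathrm T}\zeta=\frac{|\zeta|}{|\bar\zeta|}(w-\bar y)^{\mathrm T}\bar\zeta\leqslant0.$$

Thus $(x,v,0)$ and $(u,v,r)$ are feasible for (MP) and (MD) over $T_1K_1,T_2K_2$. If $\delta$ and the balls are small enough, these motions and points lie within the tolerance $\varepsilon$. Stability gives

$$h(t)\geqslant h(0)-\frac{h'(0)^2}{2h''(0)},$$

which is (4.4). The argument for $-k(x,\cdot)$ is symmetric. The last assertions follow from Theorem 3.2. □

## 5. Examples

**Example 5.1.** (*A coupled nonquadratic kernel*). Write $\langle x\rangle=(1+|x|^2)^{1/2}$, and let

$$k(x,y)=\langle x\rangle-\langle y\rangle+\frac1{3\langle x\rangle\langle y\rangle}.$$

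Up to an additive constant and an affine change of parameter, every section of $k(\cdot,y)$ or $-k(x,\cdot)$ is $h=\tau+\mu/\tau$, where $\tau=(\beta+s^2)^{1/2}$, $\beta\geqslant1$ and $|\mu|\leqslant1/3$. We have

$$h''=\tau^{-3}\Big(\beta+\mu\,\frac{2s^2-\beta}{\tau^2}\Big)>0,\qquad sh'''=-3s^2\tau^{-5}\Big(\beta-\mu\,\frac{3\beta-2s^2}{\tau^2}\Big)\leqslant0.$$

By Remark 2.1 and (4.3), Mond–Weir type weak duality holds for all translated cones. By Remark 4.2, Wolfe type weak duality fails for some of them.

**Example 5.2.** (*Local rigidity fails in the plane*). Let $\omega$ be the analytic solution, near $0$, of

$$\omega'''=-(\omega')^3,\qquad\omega(0)=\omega'(0)=0,\qquad\omega''(0)=1.$$

Then $\omega(s)=s^2/2-s^6/120+\cdots$. Put

$$F(x)=\omega(x_1)+\omega(x_2),\qquad f=F-F^2=\tfrac12|x|^2-\tfrac14|x|^4+O(|x|^6).$$

On a small closed disc $D$ about the origin, $F<1/2$, $H$ is positive definite, and $\partial_e^4f<0$ for all unit vectors $e$. Let $S=\{x\in D:f(x)<\min_{\partial D}f\}$. This set is open and convex, and every section $h$ of $f$ on $S$ has a minimizer, say $s=0$.

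At that point $\partial_eF=e_1\omega'(x_1)+e_2\omega'(x_2)=0$. Therefore

$$h'''(0)=(1-2F)\,\partial_e^3F=-(1-2F)\big[(e_1\omega'(x_1))^3+(e_2\omega'(x_2))^3\big]=0.$$

Since $h''''<0$, Remark 2.1 and Lemma 2.1 show that $f$ is pseudobonvex on $S$.

Suppose that $f$ were a function of a quadratic $Q$ on some nonempty open set. Then $Q$ is nonconstant and $\omega'(x_1)\partial_2Q=\omega'(x_2)\partial_1Q$. Fixing a suitable $x_2$ shows that $\omega'$ is a quotient of two affine functions. By analyticity, this contradicts $\omega'(s)=s-s^5/20+\cdots$.

Thus $n\geqslant3$ is needed in Theorem 3.2. It is also needed in the last part of Theorem 4.2. To see this, take $k(x,y)=f(x)-f(y)$, $\bar x=\bar y\in S\setminus\{0\}$ and $K_1=K_2=\{z:(z-\bar x)^{\mathrm T}\nabla f(\bar x)\geqslant0\}$.

**Example 5.3.** (*Convexity is not enough*). The kernel $k=x_1^2+x_2^2-e^{y_1}-e^{y_2}$ of [7, Section 5] is strictly convex–concave. However, $-k(x,\cdot)$ has a nonaffine section without a minimizer. By Lemma 2.2(ii), it is not pseudobonvex, and so not bonvex.

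In the Wolfe type primal (EWP) considered there, the point $x=0$, $y=(t,t)$, $p=(-t,-t)$ is feasible for every $t$. Its objective value is

$$-(t^2-2t+2)e^t\longrightarrow-\infty\qquad(t\to\infty).$$

Hence (EWP) is unbounded, and the optimal value $-2$ stated for it in [7] needs correction. This does not affect the theorems of [7].
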